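# Asymmetric Softmax Counts Expert Errors Twice: Learning to Defer with Interpolating Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymmetric softmax is a consistent surrogate for learning to defer, yet in experiments it defers much less than other consistent surrogates. We ask which rule it learns when the model is trained until it fits the data. In a standard model of benign overfitting, with an arbitrary distribution of inputs, labels and expert answers, we determine the deferral rule exactly: the system defers only when the expert's error probability is less than *half* the best classifier's. The recent decoupled softmax–sigmoid surrogate learns a different rule, which is also inconsistent for three or more classes. We then modify one term of the asymmetric softmax. The resulting surrogate keeps the bounded estimator, the preservation of maxima and the regret bound of the original, and it remains Bayes consistent under interpolation.

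## 1 Introduction

In learning to defer (L2D), a model either predicts a label or passes the input to an expert. Mozannar and Sontag [1] gave a consistent symmetric softmax loss (S-SM). Its estimate of expert accuracy can exceed one, which led to a one-versus-all loss (A-OvA) [2] and to the asymmetric softmax (A-SM) of Cao et al. [3]. Montreuil et al. [4] observed that A-SM couples the class and expert gradients, and proposed a decoupled surrogate (DEC).

All four losses target the same Bayes rule, so consistency does not explain a striking pattern in [3]. In one CIFAR-100 experiment, A-SM answers 98.2% of the test inputs itself and S-SM answers 77.7%, at almost equal error. Regret bounds do not help either when a model memorizes noisy data, because its excess surrogate risk need not be small. Which deferral rule does A-SM learn in that case?

Table 1 gives the answer. Here $q$ is the expert's conditional accuracy, and $\eta_{(1)}\ge\eta_{(2)}$ are the two largest class probabilities.

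| Loss | The interpolating model defers when $q$ exceeds $\vartheta=$ |
|---|---|
| A-SM [3] | $\eta_{(1)}+\frac12(1-\eta_{(1)})$ |
| DEC [4] | $\eta_{(1)}+\frac12(1-\eta_{(1)}-\eta_{(2)})$ |
| S-SM [1], A-OvA [2], C-SM (proposed) | $\eta_{(1)}$, the Bayes threshold |

*Table 1: Limiting deferral thresholds.*

A-SM, DEC and C-SM parameterize the *same* likelihood, and they learn three different rules. Our contributions are as follows.

- In Section 3 we derive the thresholds of A-SM and DEC. With many classes, the excess error of either can be close to $1/2$.
- In Section 4 we introduce the capped softmax (C-SM). We prove that it, S-SM and A-OvA are consistent under interpolation for every distribution.
- We treat both vanishing weight decay and gradient flow. Only gradient flow on A-SM with three or more classes needs an extra assumption, namely finitely many input clusters.

The closest work is that of Shamir [5]. He showed that, with high-dimensional nuisance features, a binary maximum-margin classifier implicitly minimizes a squared hinge loss. We adopt this principle and a kernel version of his data model; see also [6]. In ordinary multi-class classification, different losses can lead to the same interpolator [7]. The main new difficulty here is that the implicit loss of A-SM is non-convex and depends on the joint law of the label and the expert's correctness. We show that all its equilibria nevertheless have the same deferral threshold.

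## 2 Preliminaries

### 2.1 Problem Setting

Let $X$ be the input, $Y\in\{1,\dots,K\}$ the label, with $K\ge2$, and $B\in\{0,1\}$ the indicator that the expert is correct. An *outcome* is a value $z=(y,b)$ of $Z=(Y,B)$, and we write $\sigma=2b-1$. The actions are the $K$ classes and deferral, denoted $\bot$. In outcome $z$, action $y$ is *correct*, $\bot$ is correct if $b=1$, and all other actions are *wrong*.

Put $\eta_y(x)=\Pr(Y=y\mid x)$ and $q(x)=\Pr(B=1\mid x)$. The risk $R^\bot_{01}$ is the probability of a wrong action. It is minimized by choosing a largest coordinate of $(\eta,q)$. *Coverage* is the probability of not deferring.

### 2.2 Consistent Surrogate Losses for L2D

For scores $u\in\mathbb R^{K+1}$, let $u_{(1)}\ge u_{(2)}$ be the two largest class scores, and put
$$S=\sum_{y\le K}e^{u_y},\qquad S'=S-e^{u_{(1)}},\qquad \hat\eta_y=e^{u_y}/S .$$
A-SM and DEC both use the loss
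$$L(u,z)=-\log\hat\eta_y-b\log\hat q-(1-b)\log(1-\hat q),\tag{1}$$
with $\hat q=e^{u_\bot}/(S'+e^{u_\bot})$ for A-SM and $\hat q=e^{u_\bot}/(1+e^{u_\bot})$ for DEC. A positive weight on the expert term of DEC, as allowed in [4], changes nothing below.

With $p$ the softmax of all $K+1$ scores, S-SM is $-\log p_y-b\log p_\bot-2b\log 2$. The constant makes its infimum zero. Logistic A-OvA is $\sum_k\log(1+e^{-s_ku_k})$, where $s_k=1$ for correct actions and $s_k=-1$ otherwise.

DEC acts by the largest coordinate of $(\hat\eta,\hat q)$. The other losses act by the largest score.

### 2.3 Training to Interpolation

Let $\Phi$ be a measurable map into the unit ball of a separable Hilbert space. Assume that the functions $\langle w,\Phi(\cdot)\rangle$ are dense in $L^2(P_X)$. The Gaussian kernel on $\mathbb R^d$ has this property for every $P_X$.

Every training or test example also carries an independent nuisance vector $\xi\sim N(0,I_D/D)$. Its features and scores are
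$$\phi=(\Phi(x),\sqrt\lambda\,\xi),\qquad W\phi=W_1\Phi(x)+\sqrt\lambda\,W_2\xi .$$
The nuisance coordinates let the model memorize. We use the first $n$ terms of an i.i.d. sequence $(x_i,z_i)$, and assume throughout that, as $n\to\infty$,
$$\lambda\to\infty,\qquad \lambda/n\to0,\qquad D/n\to\infty .$$

Let $\mathcal L(W)=\sum_{i\le n}L(W\phi_i,z_i)$, and let $\|W\|$ be the Hilbert–Schmidt norm. We consider two training methods.

- **Weight decay:** minimize $\mathcal L(W)+\epsilon\|W\|^2$ globally and let $\epsilon\to0$.
- **Gradient flow:** follow any solution of $\dot W\in-\partial\mathcal L(W)$, from any starting point, and let time tend to infinity. Here $\partial$ is the Clarke subdifferential.

We will see that $\mathcal L\to0$ and $\|W\|\to\infty$ in both cases. A *limit predictor* is a positive multiple of a limit point of $W/\|W\|$.

If a limit predictor gives scores $u$ to a test point, the decisions along the corresponding training sequence eventually lie in
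$$\mathcal A(u)=\begin{cases}\arg\max(u_1,\dots,u_K,\ u_\bot+u_{(2)})&\text{for DEC},\\ \arg\max u&\text{otherwise}.\end{cases}$$
For DEC this holds because it compares $u_\bot+\log S'$ with $u_{(1)}$, and $0\le\log S'-u_{(2)}\le\log K$. Our results hold for every choice of limit predictors and of actions in $\mathcal A(u)$.

## 3 Problem with Bounded Softmax Estimators under Interpolation

We say that a loss has *limiting threshold* $\vartheta$ if, almost surely over the training data, the test probability of
$$\{\text{defer and }q<\vartheta\}\ \cup\ \{\text{do not defer and }q>\vartheta\}$$
tends to zero as $n\to\infty$.

**Theorem 1** (Limiting deferral rules).

(i) A-SM has limiting threshold $\frac12(1+\eta_{(1)})$ under weight decay. The same holds under gradient flow if $K=2$ or $P_X$ has finite support.

(ii) DEC has limiting threshold $\frac12(1+\eta_{(1)}-\eta_{(2)})$ under both methods.

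In these cases, the probability of predicting a class that is not a most likely one tends to zero for DEC, and does so on $\{q\ge1/2\}$ for A-SM.

The proof is assembled in Section 4.2. The rule in (i) can be written as
$$2(1-q)<1-\eta_{(1)} ,$$
which is the Bayes rule for a problem in which expert errors cost twice as much as classifier errors.

The factor two comes from the denominator of A-SM. The true class and the expert are both compared with the runner-up class. Fitting an example puts the true class one margin above the runner-up. It puts $\bot$ one margin above the runner-up if the expert is right, and one margin *below* it if the expert is wrong. The natural target is therefore $(e_y,2b-1)$, whose mean is $(\eta,2q-1)$. This is only intuition, since margin constraints can be slack and the learned scores generally differ from this mean.

**Corollary 1.** In the cases of Theorem 1, almost surely,
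$$\liminf_n\,(R^\bot_{01}-R^{\bot*}_{01})\ \ge\ \mathbb E\big[(q-\eta_{(1)})\,\mathbf 1\{\eta_{(1)}<q<\vartheta\}\big].$$
If $\Pr(q=\vartheta)=0$, the coverage tends to $\Pr(q<\vartheta)$.

Indeed, not deferring has conditional regret at least $q-\eta_{(1)}$. For uniform $\eta$, the lower bound can be arbitrarily close to $\frac12-\frac1{2K}$ for A-SM and to $\frac12-\frac1K$ for DEC. In the limit, neither method consults an expert who is right less than half the time, however poor the classifier is.

## 4 A Bounded Softmax Surrogate That Remains Consistent

### 4.1 Surrogate Formulation with Capped Softmax Parameterization

Suppose $\hat q$ is the sigmoid of $u_\bot$ minus a function of the class scores. Preserving maxima then forces that function to be $\log S'$, which gives A-SM. A repair must therefore have a different form.

**Definition 1** (Capped softmax). C-SM is the loss (1), with decisions by the largest score, and with
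$$\hat q=\frac{e^{u_\bot}}{S'+\max\{e^{u_\bot},e^{u_{(1)}}\}}=\min\left\{\frac{e^{u_\bot}}{S},\ \frac{e^{u_\bot}}{S'+e^{u_\bot}}\right\}.$$

The first entry of the minimum is the unbounded estimator of [1], and the second is the estimator of [3]. A wrong expert is now compared with the top class.

**Proposition 1** (Properties of the capped softmax). The range of $u\mapsto(\hat\eta,\hat q)$ is the relative interior of $\Delta^K\times[0,1]$, where $\Delta^K$ is the probability simplex. Moreover, $\arg\max(\hat\eta,\hat q)=\arg\max u$.

**Theorem 2** (Consistency under interpolation). For C-SM, S-SM and A-OvA, for every distribution and under both training methods, $R^\bot_{01}\to R^{\bot*}_{01}$ almost surely.

Among the five losses, only C-SM has both this guarantee and estimates that always lie in $\Delta^K\times[0,1]$.

### 4.2 Connection with Margin Sets

Each loss assigns to an outcome $z$ a *margin set* $C_z$. For A-OvA it is $\{v:s_kv_k\ge1\text{ for all }k\}$. For the other losses, let $m(v)$ be the largest score of a wrong class. Then $C_z$ is given by $v_y\ge m(v)+1$ together with the following condition.

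| Loss | $b=1$ | $b=0$ |
|---|---|---|
| A-SM | $v_\bot\ge m(v)+1$ | $v_\bot\le m(v)-1$ |
| DEC | $v_\bot\ge1$ | $v_\bot\le-1$ |
| S-SM | $v_\bot=v_y$ | $v_\bot\le v_y-1$ |
| C-SM | $v_\bot\ge v_y$ | $v_\bot\le v_y-1$ |

These sets are convex polyhedra, except for A-SM with $b=0$ and $K\ge3$, where the set is a finite union of polyhedra.

For $v\in C_z$ we define a cone $N_z(v)$ of *residuals*. For all losses but A-SM it is the inward normal cone $\{r:\langle r,v'-v\rangle\ge0\ \text{for all }v'\in C_z\}$. For A-SM it consists of the vectors $r$ satisfying:

- **(N1)** $\sum_kr_k=0$.
- **(N2)** $r_y\ge0$, with $r_y=0$ unless $v_y=m(v)+1$. Also $\sigma r_\bot\ge0$, with $r_\bot=0$ unless $v_\bot=m(v)+\sigma$.
- **(N3)** The residuals $r_j$ of the wrong classes are all nonnegative or all nonpositive, and $r_j=0$ unless $v_j=m(v)$.

For $K=2$ this is again the inward normal cone. Let $\mathcal C=\{W:W\phi_i\in C_{z_i}\text{ for all }i\}$.

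**Lemma 1** (Training). Suppose the $\phi_i$ are linearly independent. For all five losses and both methods, $\mathcal L\to0$, $\|W\|\to\infty$, and limit predictors exist. After rescaling, every limit predictor $W$ satisfies the following.

(a) Except for gradient flow on A-SM with $K\ge3$, it is a minimum-norm point of $\mathcal C$.

(b) In the remaining case, $W\in\mathcal C$ and $W=\lambda^{-1}\sum_ir_i\otimes\phi_i$ with $r_i\in N_{z_i}(W\phi_i)$.

**Definition 2.** A score vector $u$ is an *equilibrium* for a law of $Z$ if there is a finitely-valued random vector $r$, jointly distributed with $Z$, such that
$$v:=u+r\in C_Z,\qquad r\in N_Z(v),\qquad \mathbb Er=0 .$$

**Lemma 2** (Generalization). Let $A(x)$ be a measurable family of action sets such that $\mathcal A(u)\subseteq A(x)$ for every equilibrium $u$ of the law of $Z$ given $x$. In case (b) of Lemma 1, assume that $P_X$ has finite support. Then, almost surely, the limit predictors $W_n$ satisfy
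$$\Pr\nolimits_{X,\xi}\big(\mathcal A(W_n\phi)\not\subseteq A(X)\big)\to0 .$$

**Lemma 3** (Equilibria). Let $u$ be an equilibrium, let $a\in\mathcal A(u)$, and take $\vartheta$ from Table 1. If $a=\bot$, then $q\ge\vartheta$. If $a$ is a class, then $q\le\vartheta$. In that case also $\eta_a=\eta_{(1)}$, except possibly for A-SM with $q<1/2$.

The lemmas are proved in Appendices A–C. Theorems 1 and 2 follow by taking $A(x)$ in Lemma 2 to be the set of actions that Lemma 3 permits.

### 4.3 Regret Transfer Bounds

C-SM also satisfies the population bound that Theorem 3 of [3] gives for A-SM. Let $R_L$ be the C-SM risk and $R_{01}$ the classification error of the class scores.

**Theorem 3.** For every measurable scoring function,
$$\max\{R_{01}-R_{01}^*,\ R^\bot_{01}-R^{\bot*}_{01}\}\le\sqrt{2(R_L-R_L^*)} .$$

Proposition 1 and Theorem 3 are proved in Appendix D.

## 5 Examples

In each example the conditional law of $Z$ does not depend on $x$.

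**Three rules from one likelihood.** For $\eta=(0.5,0.3,0.2)$, the thresholds of C-SM, DEC and A-SM are $0.5$, $0.6$ and $0.75$.

**A useful expert who is ignored.** Take 100 equally likely classes and $q=0.49$. The limiting error is $0.99$ for A-SM and DEC, and $0.51$ for C-SM.

**A weak expert can bias the classifier.** The exception in Lemma 3 cannot simply be dropped. Let $K=2$, and give the outcomes $(1,0),(2,0),(1,1)$ probabilities $0.396,\ 0.504,\ 0.1$. For A-SM, the vector $u=(0.44,\,0.432,\,-0.872)$ is an equilibrium, with respective values of $v$
$$(1,0,-1),\qquad(0,1,-1),\qquad(0.44,\,-0.72,\,0.28).$$
The margin sets are convex, so all equilibria have the same residuals (Appendix C.1). The first residual forces both of its constraints to be tight, which determines $u$ up to a common shift. By Lemma 2, the limit predicts class 1, although $\eta_1=0.496$.

## 6 Conclusion

Under interpolation, the parameterization of an L2D likelihood determines the price of consulting the expert. A-SM doubles the cost of expert errors. DEC adds a charge of half the probability outside the two leading classes. The capped softmax learns the Bayes rule and retains the population guarantees of A-SM. Higher coverage can therefore be a symptom of bias. Limitations are discussed in Appendix E.

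## Appendix A: Proof of Lemma 1

Steps 2, 4 and 5 adapt arguments from [8], [9] and [10], respectively. Equality constraints like that of S-SM appear in [11].

The sample is fixed, and constants $c$ may depend on it and change between uses. The part of $W$ orthogonal to the $\phi_i$ is zero under weight decay and constant under gradient flow, so we discard it. On the remaining finite-dimensional space, $W\mapsto(W\phi_i)_i$ is an isomorphism. Hence $\mathcal C$ is closed and nonempty. Let $W^*\ne0$ be a minimum-norm point.

**Step 1: sublevel sets.** We claim that for all large $T$,
$$v\in TC_z\ \Rightarrow\ L(v,z)\le e^{c-T},\qquad L(v,z)\le e^{-T}\ \Rightarrow\ \operatorname{dist}(v,TC_z)\le c .\tag{2}$$
This is immediate for A-OvA. For the other losses, either hypothesis makes $y$ the unique top class. Write $\mathrm{sp}(a)=\log(1+e^a)$ and
$$\rho=\log\sum_{j\le K,\,j\ne y}e^{v_j}\in[m(v),\,m(v)+\log K].$$
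The class term of (1) is $\mathrm{sp}(\rho-v_y)$. The expert terms are:

- A-SM: $\mathrm{sp}(\sigma(\rho-v_\bot))$.
- DEC: $\mathrm{sp}(-\sigma v_\bot)$.
- C-SM with $b=1$: $\max\{\mathrm{sp}(\rho-v_\bot),\ v_y-v_\bot+\mathrm{sp}(\rho-v_y)\}$.
- C-SM with $b=0$: $-\log(1-e^{v_\bot}/S)$. Small loss forces $v_\bot<v_y$ here, since otherwise $\hat q\ge\hat\eta_y$.

S-SM equals $\log(1+e^{\rho-v_y}+e^{v_\bot-v_y})$ for $b=0$, and
$$2\log\Big(\cosh\tfrac{v_y-v_\bot}{2}+\tfrac12e^{\rho-(v_y+v_\bot)/2}\Big)$$
for $b=1$.

These formulas give the first implication. They also show that loss at most $e^{-T}$ forces each constraint of $TC_z$ up to an additive constant. Raising $v_y$ and then moving $v_\bot$, each by a bounded amount, gives the second implication.

Put $T(W)=-\log\mathcal L(W)$. For large $T$ and large $T(W)$, (2) gives
$$\mathcal L((T+c)W^*)\le e^{-T},\qquad \operatorname{dist}(W,T(W)\mathcal C)\le c .\tag{3}$$
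In particular $T(W)\|W^*\|\le\|W\|+c$, so $\mathcal L\to0$ implies $\|W\|\to\infty$.

**Step 2: weight decay.** Since $\inf\mathcal L=0$, the minimizers satisfy $\mathcal L(W_\epsilon)\to0$. Let $T=T(W_\epsilon)$. Comparing with $(T+c)W^*$ gives $\|W_\epsilon\|\le(T+c)\|W^*\|$. By (3), every limit point of $W_\epsilon/T$ is a minimum-norm point of $\mathcal C$.

**Step 3: gradient flow fits the data.** For the convex losses S-SM, A-OvA and DEC, $\mathcal L\to0$ follows from monotonicity of $\mathcal L$ and the inequality $\frac{d}{dt}\frac12\|W-W'\|^2\le\mathcal L(W')-\mathcal L(W)$, valid for every fixed $W'$.

For A-SM and C-SM, the gradient on each smooth piece has the form
$$\zeta=(\hat\eta,0)-e_y+\beta(e_\bot-w),\qquad -\sigma\beta\ge|\hat q-b|,$$
where $w$ is a probability vector on the classes. Indeed, $\beta=\hat q-b$, except for C-SM with $u_\bot<u_{(1)}$. There $\beta=-1$ if $b=1$, and $\beta=\hat q/(1-\hat q)$ if $b=0$. This form survives limits and convex combinations, so it holds for all Clarke subgradients. Consequently
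$$1-e^{-L}\le(1-\hat\eta_y)+|\hat q-b|\le|\zeta_y|+2|\beta|\le3\|\zeta\| .$$
Linear independence then gives
$$\|\dot W\|\ge c^{-1}(1-e^{-\mathcal L/n}).\tag{4}$$

A locally Lipschitz function definable in an o-minimal structure satisfies $\frac d{dt}\mathcal L=-\|\dot W\|^2$ almost everywhere along its Clarke flow [12, Section 5]. Our losses are definable in the real exponential field. So (4) implies $\mathcal L\to0$.

**Step 4: gradient flow in case (a).** Each loss in this case is convex on an open convex set that contains a small sublevel set. For A-SM with $K=2$, and for C-SM with $b=1$, this follows from Step 1 on the set $\{v_y>m(v)\}$.

For C-SM with $b=0$, put $a_k=e^{v_k-v_y}$ for $k\ne y$. Near $a=0$ the loss is a smooth function $F(a)$ with $\partial_kF(0)=1$. Its Hessian in the variables $\log a_k$ has entries
$$\sqrt{a_ka_l}\,\big(\delta_{kl}\,\partial_kF+\sqrt{a_ka_l}\,\partial_{kl}F\big).$$
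This matrix is positive definite when all $a_k$ are small, which is a convex condition on $v$.

Let $V=W^*/\|W^*\|$. By (3), there is a constant $c$ such that $W'=(\|W\|+c)V$ satisfies $\mathcal L(W')\le\mathcal L(W)$ at all late times. Convexity gives $\langle\dot W,W'-W\rangle\ge0$, that is,
$$\langle\dot W,V\rangle\ge\frac{\|W\|}{\|W\|+c}\,\frac{d\|W\|}{dt}.$$
Integrating, $\langle W,V\rangle\ge\|W\|-c\log(\|W\|+c)-O(1)$. Hence $W/\|W\|\to V$.

**Step 5: gradient flow in case (b).** At late times $\mathcal L=\sum_{k=1}^{2n}l_k$ with $l_k=\mathrm{sp}(-a_k)$. Here the $a_k$ are the smooth functions $v_y-\rho$ and $\sigma(v_\bot-\rho)$ of the $n$ examples. Thus
$$\nabla T=\sum_k\pi_k\nabla a_k,\qquad \pi_k=\frac{1-e^{-l_k}}{\mathcal L}\le\frac{l_k}{\mathcal L}\le e^{T-a_k}.\tag{5}$$
We have the four estimates
$$|\langle\nabla a_k,W\rangle-a_k|\le\log K,\qquad a_k=T+\log(\mathcal L/l_k)+O(1),$$
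$$\sum_k\pi_k=1-O(\mathcal L),\qquad 0\le\sum_k\pi_k\log(\mathcal L/l_k)\le\log 2n .$$
Together they give $|\langle\nabla T,W\rangle-T|\le c$. By (4) and (5), $\|\nabla T\|$ is bounded above and bounded away from zero.

Change time so that $dW/ds=\nabla T$. Then $s\to\infty$, and both $T$ and $\|W\|$ are of order $s$. Let $G$ be the component of $\nabla T$ orthogonal to $W$. Since $0\le T-c\le\langle\nabla T,W\rangle$,
$$\frac d{ds}\frac{T-c}{\|W\|}\ge\frac{\|G\|^2}{\|W\|}.$$
The ratio being differentiated is bounded, so $\int^\infty\|G\|^2\,ds/s<\infty$. Any sequence $s_j\to\infty$ can therefore be replaced by a sequence $s_j'$ with $s_j'/s_j\to1$ and $G(s_j')\to0$. This replacement does not change the limiting direction.

Pass to a subsequence along which $W/T\to\bar W$ and all weights and gradients in (5) converge. Then $\bar W\in\mathcal C$ by (3), and $\nabla T\to\bar W/\|\bar W\|^2$. In the limit, example $i$ contributes to (5) the term
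$$\big[\alpha(e_y-w)+\sigma\beta(e_\bot-w)\big]\otimes\phi_i,\qquad\alpha,\beta\ge0 .$$
Here $w=\lim\nabla\rho$ is a probability vector supported on the highest wrong classes of $\bar W\phi_i$. By the last bound in (5), the coefficient of a slack constraint is zero. The bracket therefore satisfies (N1)–(N3), which proves (b). ∎

## Appendix B: Proof of Lemma 2

The singular values of a $D\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt D$ with probability at least $1-2e^{-t^2/2}$ [13]. Take $t=\sqrt n$. The Gram matrix $\Gamma$ of the $\xi_i$ then satisfies $\delta:=\|\Gamma-I\|_{\rm op}\to0$ almost surely, so Lemma 1 applies for large $n$.

We drop the index $n$ from $W$ and write $f=W_1\Phi$. Call $u$ *bad at $x$* if $\mathcal A(u)\not\subseteq A(x)$. The bad vectors form a finite union of closed polyhedra. In each case below we use the fact that a linear image of a polyhedron is closed.

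### B.1 Minimum-norm predictors

Put $\ell(u,z)=\operatorname{dist}^2(u,C_z)$, $J_x(u)=\mathbb E[\ell(u,Z)\mid x]$ and $J_x^*=\inf_uJ_x(u)$. Note that $\ell(0,z)\le K+1$.

**Minimizers of $J_x$ are equilibria.** Let $u$ be a minimizer, and choose nearest points $v_z\in C_z$. Then $u$ also minimizes $u'\mapsto\mathbb E[\|u'-v_Z\|^2\mid x]$, so $r=v_Z-u$ has conditional mean zero.

For convex $C_z$, the condition $r\in N_z(v_z)$ is the usual characterization of a projection. For A-SM, a common shift of all coordinates gives (N1). Varying $v_y$ or $v_\bot$ gives (N2). A wrong class below $m(v)$ can be varied freely, so its residual is zero. Finally, suppose two wrong classes had $r_j>0>r_k$. Both would lie at $m(v)$, so lowering $v_j$ slightly would preserve feasibility and reduce the distance. This proves (N3).

**Bad vectors are suboptimal by a positive amount.** Consider the tuples $(v_z-u)_z$, indexed by outcomes of positive probability, with $u$ bad and $v_z\in C_z$. They form a closed set, so $J_x$ attains its infimum over bad vectors, if there are any. A bad vector is not an equilibrium. Hence
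$$\gamma(x):=\min\Big\{1,\ \inf_{u\text{ bad}}J_x(u)-J_x^*\Big\}>0 .$$
This function is measurable. For each value of $A(x)$, both infima are upper semicontinuous in the conditional law.

**The predictor asymptotically minimizes $\ell$.** Fix any $f_0=W_1^0\Phi$. We can move each $f_0(x_i)$ to a nearest point of $C_{z_i}$ by a matrix $W_2^0$ with $\lambda\|W_2^0\|^2\le\sum_i\ell(f_0(x_i),z_i)/(1-\delta)$. Feasibility and minimality of $W$ give
$$\frac{\sum_i\ell(f(x_i),z_i)}{(1+\delta)n}\ \le\ \frac\lambda n\|W\|^2\ \le\ \frac\lambda n\|W_1^0\|^2+\frac{\sum_i\ell(f_0(x_i),z_i)}{(1-\delta)n}.\tag{6}$$
Taking $f_0=0$ shows that eventually $\|W\|^2\le2(K+1)n/\lambda$.

We have $\inf_{f_0}\mathbb E\ell(f_0(X),Z)=\mathbb EJ_X^*$. To see this, choose at each $x$ the best of the first $N$ points of a dense sequence in $\mathbb R^{K+1}$, and let $N\to\infty$. Then use density in $L^2$, where the risk is continuous. By (6) and the strong law, applied to a minimizing sequence of functions $f_0$, the empirical $\ell$-risk of $f$ has limit superior at most $\mathbb EJ_X^*$.

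For an integer $\Lambda\ge1$, the loss $\min(\ell,\Lambda)$ is bounded and $2\sqrt\Lambda$-Lipschitz. For $\kappa$-Lipschitz functions $g_i$ and independent random signs, the vector-contraction inequality [14] states that
$$\mathbb E\sup_f\sum_i\varepsilon_ig_i(f(x_i))\le\sqrt2\,\kappa\,\mathbb E\sup_f\sum_{i,k}\varepsilon_{ik}f_k(x_i).$$
On the ball $\|W_1\|^2\le2(K+1)n/\lambda$, this bounds the Rademacher complexity by $O(\lambda^{-1/2})$. Symmetrization, McDiarmid's inequality and Borel–Cantelli give almost sure uniform convergence on that ball.

At a test point,
$$\mathbb E_\xi\|W\phi-f(x)\|^2=\lambda\|W_2\|^2/D=O(n/D)\to0 .\tag{7}$$
Therefore $\limsup_n\mathbb E\min\{\ell(W\phi,Z),\Lambda\}\le\mathbb EJ_X^*$ for every $\Lambda$.

**Conclusion.** Let $p(x)$ be the smallest positive conditional probability of an outcome. If $\Lambda p(x)\ge K+2$, the truncated conditional risk at $u$ is at least
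$$\min\{J_x(u),K+2\}\ge J_x^*+\gamma(x)\mathbf 1\{u\text{ bad}\}.$$
It follows that
$$\limsup_n\mathbb E\big[\gamma(X)\mathbf 1\{W\phi\text{ bad}\}\big]\le(K+2)\Pr\big(\Lambda p(X)<K+2\big).$$
Let $\Lambda\to\infty$. Since $\gamma>0$, the probability of a bad vector tends to zero.

### B.2 Stationary predictors

Now let $W$ be as in Lemma 1(b), and put $v_i=W\phi_i=f(x_i)+\sum_j\Gamma_{ij}r_j$. Conditions (N1)–(N3) give $\langle r,v\rangle=r_y+\sigma r_\bot\le\sqrt2\|r\|$. Hence
$$(1-\delta)\sum_i\|r_i\|^2\le\lambda\|W\|^2=\sum_i\langle r_i,v_i\rangle\le\sqrt2\sum_i\|r_i\| .$$
So $\sum_i\|r_i\|^2=O(n)$ and $\|W\|^2=O(n/\lambda)$. In particular (7) holds, and
$$\frac1n\sum_i\|v_i-r_i-f(x_i)\|^2\to0,\qquad \frac1n\sum_ir_i\otimes\Phi(x_i)=\frac\lambda nW_1\to0 .$$
By the density assumption, the vectors $\Phi(x)$ for $x$ in the finite support are linearly independent. The mean residual at each such $x$ therefore tends to zero.

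Suppose the lemma fails. By (7), there are a support point $x$ and, along a subsequence, bad vectors $u_n=f(x)+o(1)$. We may assume that they lie in one polyhedron $P_0$ of bad vectors.

For each $z$, the set $\{(v,r):v\in C_z,\ r\in N_z(v)\}$ is a finite union of polyhedra. Each is obtained by fixing the sign in (N3), the equalities that hold, and the residuals that vanish. Label these polyhedra by $z$. Assign each training example at $x$ to one polyhedron that has its label and contains $(v_i,r_i)$. Let $p_P$ be the fraction assigned to $P$, and let $(v_P,r_P)\in P$ be their average.

Pass to a subsequence with $p_P\to\bar p_P$. Under the weights $\bar p$, the label has the law of $Z$ given $x$. By Cauchy–Schwarz, $p_P\|r_P\|=O(\sqrt{p_P})$, so we can discard the polyhedra with $\bar p_P=0$. For the others, $r_P$ is bounded, and
$$v_P-r_P-u_n\to0,\qquad\sum_P\bar p_Pr_P\to0 .$$
The left sides are values of a fixed linear map on the polyhedron $P_0\times\prod_PP$. Its image is closed, so it contains zero. A preimage of zero gives a bad equilibrium, which is a contradiction. ∎

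## Appendix C: Proof of Lemma 3

### C.1 A-OvA and DEC

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. For A-OvA, let $p_k$ be the probability that action $k$ is correct. The equation $\mathbb Er_k=0$ reads
$$p_k(1-u_k)_+=(1-p_k)(1+u_k)_+ .$$
Thus $\operatorname{clip}(u_k)=2p_k-1$, and every top action is Bayes optimal. The same calculation gives $\operatorname{clip}(u_\bot)=2q-1$ for DEC.

For convex margin sets, $v$ is the projection of $u$, and any two equilibria have the same residuals. Indeed, the normal-cone inequalities give $\langle r-r',v-v'\rangle\le0$. Since $v-v'=(u-u')+(r-r')$, taking expectations gives $\mathbb E\|r-r'\|^2\le0$.

The class block of DEC has the equilibrium $\eta$, with $v=e_y$ and $r=\sum_j\eta_j(e_y-e_j)$. So every equilibrium has $v=e_y+u-\eta$ on this block. Feasibility forces $u_j-\eta_j$ to be constant on the support of $\eta$, and no larger elsewhere. Hence every top class is a most likely class, and
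$$\operatorname{clip}(u_{(1)}-u_{(2)})=\eta_{(1)}-\eta_{(2)} .$$
DEC compares $u_\bot$ with $u_{(1)}-u_{(2)}$, and clipping preserves weak inequalities. This gives its threshold.

### C.2 A comparison principle for A-SM, S-SM and C-SM

A *realization* is a value of $(Z,r)$ with positive probability. Define a random level $\mu$ and a target $t$ by
$$\mu=m(v),\ \ t=(e_y,\sigma)\quad\text{for A-SM};\qquad\mu=v_y-1,\ \ t=(e_y,b)\quad\text{for S-SM and C-SM}.$$

For A-SM, (N2) says that $v_k=\max(u_k,\mu+1)$ for correct actions, and $v_\bot=\min(u_\bot,\mu-1)$ if $b=0$.

For S-SM and C-SM, $v$ is the projection of $u$. So $v_k=\min(u_k,\mu)$ for wrong actions. If $b=1$, then $v_\bot=\mu+1$ for S-SM and $v_\bot=\max(u_\bot,\mu+1)$ for C-SM.

Three facts hold for all three losses.

**(F1)** The residuals sum to zero, and $r_k\le(\mu+1-u_k)_+$ for every action. For a wrong class, $r_j\le\mu-u_j$, with equality if $r_j\ne0$. No two wrong classes have residuals of opposite signs.

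This follows from the descriptions above, (N3), and the invariance of $C_z$ under common shifts.

**(F2)** Always $\mu\le U:=\max_ku_k$.

Otherwise $r_y>1$, $r_\bot>-1$, and all wrong classes have $r_j\ge0$. The sum would be positive.

**(F3)** Let $y_0$ minimize $u_y$ among classes with $\eta_y>0$. Some realization has $\mu<u_{y_0}$, and every such realization has $r_y<1$.

If there were none, then $r_{y_0}\ge0$ always and $r_{y_0}\ge1$ when $Y=y_0$, contradicting $\mathbb Er=0$. The second assertion follows from (F1), since $u_y\ge u_{y_0}$.

Now set $h=t+\mu\mathbf 1-r$ and $\tau=\mathbb Et$. Thus $\tau=(\eta,2q-1)$ for A-SM and $\tau=(\eta,q)$ otherwise. Since $\mathbb Er=0$,
$$\tau_a-\tau_k=\mathbb E(h_a-h_k).\tag{8}$$

For a wrong action, $u_k\le h_k\le\max(u_k,\mu)$. For a correct action, either $h_k=u_k$, or the action is *slack*, meaning that $r_k=0$ and $h_k=\mu+1<u_k$. By (F2), every $h_k$ is at most $U$.

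Fix a top action $a$. Call a realization *exceptional for $k$* if $h_k>h_a$. In such a realization,
$$a\text{ is correct and slack},\qquad k\text{ is wrong},\qquad u_k>\mu+1.\tag{9}$$
The first assertion holds because otherwise $h_a\ge u_a=U$. For the second, a correct $k$ would have $h_k=\mu+1-r_k\le h_a$, since $r_k\ge0$. For A-SM this sign is (N2). For C-SM it holds because $r_a=0$ and all wrong residuals are nonpositive. The third assertion follows from $\mu+1<h_k\le\max(u_k,\mu)$.

By (8), if no realization is exceptional for $k$, then $\tau_a\ge\tau_k$. No action is ever slack for S-SM, and no class is ever slack for C-SM. This settles S-SM, and settles C-SM when $a$ is a class.

### C.3 Excluding exceptional realizations

In each case, an exceptional realization gives an inequality on the fixed vector $u$. We then use that inequality in other realizations.

**Case 1: $a=\bot$, for A-SM or C-SM.** Suppose a realization is exceptional for a class $k$. By (9), $r_\bot=0$ and $r_k<-1$. By (F1), $r_y>1$, so $u_y<\mu<u_k-1$. Consequently
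$$u_\bot\ge u_k>u_{y_0}+1 .$$
Take a realization with $\mu<u_{y_0}$, as in (F3). There $r_\bot\le0$.

- If $y=k$, then $r_y\le0$, while the wrong class $y_0$ has $r_{y_0}<0$.
- If $y\ne k$, then $r_y<1$ and $r_k<-1$.

In both situations the remaining residuals are nonpositive, so the sum is negative. This contradicts (F1). Hence $\tau_\bot\ge\eta_{(1)}$, which is $q\ge\vartheta$.

**Case 2: $a$ is a class and $k=\bot$, for A-SM.** An exceptional realization has $r_a=0$ and $r_\bot<0$. Its wrong classes therefore have nonnegative residuals, so $u_j\le\mu$ for each of them. With (9), this gives
$$u_j<u_\bot-1\quad\text{for every class }j\ne a .$$
Now take any realization.

- If $\mu+1\le u_\bot$, then $r_a\le0$ and $r_\bot\le0$, because $u_a\ge u_\bot$.
- If $\mu+1>u_\bot$, then every class $j\ne a$ has $u_j<\mu$ and hence $r_j\ge0$.

Thus $r_a+r_\bot\le0$ always, with strict inequality in the exceptional realization. This contradicts $\mathbb Er=0$. Hence $2q-1\le\eta_a\le\eta_{(1)}$, which is $q\le\vartheta$.

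**Case 3: $a$ and $k$ are classes, for A-SM.** We show that an exceptional realization forces $q<1/2$. It has $r_a=0$ and $r_k<-1$, so $r_\bot>1$ and $u_\bot<\mu$. With (9),
$$u_a\ge u_k>u_\bot+1 .$$
Suppose some realization has $\mu<\min(u_\bot,u_{y_0})$. Then $r_\bot<1$ and $r_y<1$, and both $u_a$ and $u_k$ exceed $\mu+1$.

- If $y\in\{a,k\}$, then $r_y=0$ and the other of these two classes has residual below $-1$.
- Otherwise both classes have residual below $-1$.

Either way the sum is negative, which is impossible. So $\mu\ge\min(u_\bot,u_{y_0})$ always, and (F3) shows that this minimum is $u_\bot$.

The formulas for $v_\bot$ now give $r_\bot\ge\sigma$ in every realization, with strict inequality in the exceptional one. Therefore $0=\mathbb Er_\bot>2q-1$. For $q\ge1/2$ there is thus no exceptional realization, and (8) gives $\eta_a=\eta_{(1)}$. ∎

## Appendix D: Proof of Proposition 1 and Theorem 3

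For fixed class scores, $\hat q$ is continuous and strictly increasing in $u_\bot$, with limits $0$ and $1$. It equals $\hat\eta_y$ at $u_\bot=u_y$. Together with the properties of the ordinary softmax, this proves Proposition 1.

By the range statement, the conditional excess risk of (1) is
$$d=\mathrm{KL}(\eta\,\|\,\hat\eta)+\mathrm{KL}(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(\hat q)).$$
Put $\alpha=\|\eta-\hat\eta\|_1$ and $\beta=|q-\hat q|$. Pinsker's inequality gives $d\ge\alpha^2/2+2\beta^2$.

The chosen action maximizes $(\hat\eta,\hat q)$, and the top class maximizes $\hat\eta$. The regret of one class against another is therefore at most $\alpha$, and the regret between a class and $\bot$ is at most $\alpha/2+\beta$. Both quantities are at most $\sqrt{2d}$. Averaging over $X$ and applying Jensen's inequality proves Theorem 3. ∎

## Appendix E: Limitations

The results concern one expert, fixed features and Euclidean training, with the training limit taken before $n\to\infty$. They describe decisions, and make no claim that an interpolating model's probability estimates are calibrated.

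We ran no experiments. Theorem 1 gives a mechanism that acts in the direction of the coverage gap reported in [3], but it does not show that this mechanism caused the gap in those networks. It also does not explain the reported gap between S-SM and A-OvA.

Gradient flow on A-SM with $K\ge3$ and infinitely many possible inputs remains open, as do the effects of early stopping and feature learning.
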